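\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\inv}{^{-1}}
\newcommand{\Stab}{\mathcal{S}}
\newcommand{\Fam}{\mathcal{P}}
\newcommand{\Mi}{\mathfrak{M}}
\newcommand{\Bo}{\mathfrak{B}}
\newcommand{\Er}{\mathfrak{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\begin{document}

\title[An Internal Model Principle for Networks]{Robust Regulation of Networks: An Internal Model Principle for Block-Diagonal Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

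\begin{abstract}
Laakkonen's internal model principle characterizes, over any integral domain of stable transfer functions, the error feedback controllers that regulate every plant they stabilize. We extend it to networks of independently uncertain MIMO subsystems with a known interconnection, arbitrary signal generators and an arbitrary regulated output. Over every integral domain, a stabilizing controller is robustly regulating if and only if certain bordered minors lie in the fractional ideal generated by its minors. The condition does not involve the plant. Over normed algebras with an open group of units, a version of it covers subsystems that are known to be identical. We also give a local form of the principle, with one fractional ideal for each subsystem. It holds for all networks if and only if the ring is quadratically closed in its field of fractions, which is true for $H^\infty$ and false for $\ell^1$. For error feedback tracking over a principal ideal domain it becomes an exact count of the copies of the internal model.
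\end{abstract}

\maketitle

\section{Introduction}

Let $\R$ be an integral domain of stable transfer functions and let $\F$ be its field of fractions. We consider the feedback system
\begin{equation}\label{eq:loop}
y=Pu,\qquad u=Cy+\Theta w,\qquad z=Ly+Gw,
\end{equation}
where all matrices are over $\F$ and $w$ is an arbitrary stable vector. The plant $P=\diag(P_1,\dots,P_N)$ consists of $N$ uncertain subsystems. The matrices $C,\Theta,L,G$ describe everything that is known: the controller, the interconnection, the signal generators and the regulated output $z$. For brevity we call $C$ the controller. It is robustly regulating if it stabilizes the nominal plant and $z$ is stable for every plant of this block form that it stabilizes. The usual error feedback loop $e=y+y_r$, $u=Ce+d$, with references and disturbances generated by $\Theta_r$ and $\Theta_d$ and with $z=e$, is the case
\begin{equation}\label{eq:errfb}
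\Theta=\begin{bmatrix}C\Theta_r&\Theta_d\end{bmatrix},\qquad L=I,\qquad G=\begin{bmatrix}\Theta_r&0\end{bmatrix}.
\end{equation}

The internal model principle goes back to Francis and Wonham \cite{FW} and Davison \cite{Dav}. Its frequency domain form for rational matrices is in \cite{Vid}, and its form for SISO systems over integral domains is in \cite{LQ}. Our starting point is the MIMO theorem of Laakkonen \cite[Theorem 3.1]{L17}, which was developed further in \cite{L22}. It concerns \eqref{eq:errfb} with $N=1$ and $\Theta_d=Q\Theta_r$, where $Q$ is stable. It says that a stabilizing $C$ is robustly regulating exactly when every entry $\theta$ of $\Theta_r$ satisfies
\begin{equation}\label{eq:laak}
\theta I=A+BC\quad\text{for some stable $A$ and $B$.}
\end{equation}

When the uncertainty has structure, \eqref{eq:laak} is no longer necessary. Finite-dimensional plants with uncertain physical parameters were studied in \cite{GLT}, and reduced order internal models in \cite{PP,LP}. The closest of these works is that of Laakkonen and Paunonen \cite{LP}. They take $\R=H^\infty$ and references that are finite sums of sinusoids, and they allow any class of plants analytic at the reference frequencies. Their necessary and sufficient condition has to be verified separately for each stabilized plant of the class. For steady-state gains of networks with scalar uncertain parameters, a finite test based on multi-affinity is given in \cite{GCFB}.

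We treat block-diagonal classes, for which the plant can be eliminated from the condition, and we allow any ring and any generator. The main result is Theorem \ref{thm:main}. It determines the fractional ideal generated by all the errors that can occur, and it shows that robust regulation is equivalent to one inclusion $\Bo\subseteq\Mi(C)$ between ideals of minors. Theorem \ref{thm:rep} extends this to identical subsystems when $\R$ is a normed algebra whose elements near $1$ are units. Theorem \ref{thm:local} gives a second form of the principle, which assigns a class of signals to each subsystem, and it identifies exactly the rings over which this form holds for all networks. Corollary \ref{cor:one} recovers Laakkonen's theorem and removes its assumption on $\Theta_d$. Theorem \ref{thm:copies} counts the copies of the internal model for error feedback tracking over principal ideal domains.

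The proofs use several earlier ideas. The perturbations of Lemma \ref{lem:move} are rank one instances of Quadrat's parametrization \cite{Qua}, which also underlies \cite{L17}. Ideals of minors are a standard tool in stabilization over rings \cite{MA}. The action of block-diagonal matrices on vectors of minors is known for principal minors, where it is due to Landsberg and to Borodin and Rains (see \cite{BR,LS}). The splitting of a product of two paths in the proof of Theorem \ref{thm:local} adapts the argument by which Lin and Sturmfels \cite[Section 2]{LS} show that the cycle products of a matrix are integral over its principal minors.

\section{Notation, Preliminaries and the Problem Formulation}

A matrix is \emph{stable} if its entries are in $\R$. If $\R$ is a field, then everything is stable. We exclude this case, so $\R$ is infinite. A \emph{fractional ideal} is an $\R$-submodule $J\subseteq\F$ such that $aJ\subseteq\R$ for some nonzero $a\in\R$. We write $\langle X\rangle$ for the fractional ideal generated by the entries of $X$. The fractional ideal generated by all minors of $X$, including the empty minor $1$, is $\Mi(X)$. The one generated by the minors of order at most $k$ is $\Mi_k(X)$. The submatrix with rows $\alpha$ and columns $\beta$ is $X_{\alpha\beta}$, and $\e_a$ is a standard basis vector.

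The sizes $P_i\in\F^{n_i\times m_i}$ are fixed, $n=\sum n_i$ and $m=\sum m_i$. Thus $C$ is $m\times n$. We let $G$ be $p\times q$. The word \emph{plant} always means a block-diagonal matrix with these block sizes. Put
\[
\chi(P)=\det(I-CP),\qquad T(P)=G+LP(I-CP)\inv\Theta ,
\]
so that $z=T(P)w$.

\begin{defin}
The controller $C$ \emph{stabilizes} $P$ if $\chi(P)\ne0$ and the matrices $S=(I-PC)\inv$, $SP$, $CS$ and $(I-CP)\inv$ are stable. The set of plants stabilized by $C$ is $\Stab$. The controller \emph{regulates} $P\in\Stab$ if $T(P)$ is stable. It is \emph{robustly regulating} if $\Stab\neq\emptyset$ and it regulates every $P\in\Stab$.
\end{defin}

For $N=1$ and \eqref{eq:errfb} we have $T(P)=[S\Theta_r\;\;SP\Theta_d]$, so this is the notion used in \cite{L17}.

\begin{problem}
Characterize the robustly regulating controllers.
\end{problem}

We call the $n+m$ coordinates of $(y,u)$ \emph{ports}, and $\Omega_i$ is the set of ports of the $i$th subsystem. The graph $\Gamma=\{(Pu,u)\mid u\in\F^m\}$ is the direct sum of subspaces $\Gamma_i$ supported on $\Omega_i$. When $\chi(P)\ne0$, define $\Psi=[-C\;\;I]$ and
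\[
V=\begin{bmatrix}P\\I\end{bmatrix}(I-CP)\inv,\qquad
\Pi=V\Psi=\begin{bmatrix}I-S&SP\\-CS&(I-CP)\inv\end{bmatrix}.
\]
We write $V(P)$ and $\Pi(P)$ when the plant needs to be shown. Since $\Psi V=I$, the matrix $\Pi$ is the projection onto $\Gamma$ along $\ker\Psi$. It is stable if and only if $P\in\Stab$. We shall use the following consequence of the Cauchy--Binet formula:
\begin{equation}\label{eq:CB}
\det(I-KX)=\sum_{|\alpha|=|\beta|}(-1)^{|\alpha|}\det K_{\alpha\beta}\det X_{\beta\alpha}.
\end{equation}

\begin{lemma}\label{lem:inv}
If $P\in\Stab$, then $\Mi(P)\Mi(C)=\langle\chi(P)\rangle$. Hence $\Mi(C)$ is invertible, and $\Mi(C)\inv=\chi(P)\inv\Mi(P)$.
\end{lemma}
\begin{proof}
Up to sign, the maximal minors of $\col PI$ are the minors of $P$ of all orders, and those of $\Psi$ are the minors of $C$. So a minor of $P$ times a minor of $C$, divided by $\chi(P)$, is up to sign an $m\times m$ minor of the stable matrix $\Pi$. This gives one inclusion, and \eqref{eq:CB} gives the other.
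\end{proof}

The next lemma produces perturbations that keep both the block structure and the stability. It needs no topology and no supply of units.

\begin{lemma}\label{lem:move}
Let $P\in\Stab$, $a,b\in\Omega_j$ and $U=\e_a\e_b^T$. For all $t\in\R$, with at most one exception, there is a plant $P_t\in\Stab$ such that
\begin{equation}\label{eq:move}
V(P_t)=V+t(I-\Pi)UV,\qquad \Pi(P_t)=\Pi+t(I-\Pi)U\Pi .
\end{equation}
\end{lemma}
\begin{proof}
Let $V_t=V+t(I-\Pi)UV$. Its range is $\{x+tx_b(\e_a-\Pi\e_a)\mid x\in\Gamma\}$. This contains $\Gamma_i$ for $i\ne j$, because $x_b=0$ there. Write $\Pi\e_a=g+g'$ with $g\in\Gamma_j$ and $g'\in\bigoplus_{i\neq j}\Gamma_i$. The range contains $g'$, so it equals
\[
\{x+tx_b(\e_a-g)\mid x\in\Gamma_j\}\oplus\bigoplus_{i\ne j}\Gamma_i ,
\]
and the first summand is supported on $\Omega_j$.

The lower $m\times m$ block $D_t$ of $V_t$ is a rank one update of $(I-CP)\inv$. So $\det D_t$ is affine in $t$ and nonzero at $t=0$, and it vanishes for at most one $t$. For the other values, $V_t=\col{P_t}{I}D_t$ for some matrix $P_t$. This matrix is block diagonal because its graph splits along $\Omega_1,\dots,\Omega_N$. From $\Psi(I-\Pi)=0$ we get $\Psi V_t=I$, that is, $(I-CP_t)D_t=I$. Hence $V(P_t)=V_t$, and $\Pi(P_t)=V_t\Psi$ is the stable matrix in \eqref{eq:move}.
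\end{proof}

\begin{defin}
A nonempty set $\Fam\subseteq\Stab$ is \emph{rich} if, for every $P\in\Fam$ and all ports $a,b$ of a common subsystem, the elements $t$ for which $P_t$ exists and belongs to $\Fam$ generate the unit ideal of $\R$.
\end{defin}

A nonempty set closed under the perturbations of Lemma \ref{lem:move} is rich, since $t$ can be chosen so that neither $t$ nor $1-t$ is exceptional. In particular, $\Stab$ is rich if it is nonempty. If $\R$ is a normed algebra over $\mathbb R$, a \emph{neighbourhood} of $P_0\in\Stab$ is a set $\{P\in\Stab\mid\|\Pi(P)-\Pi(P_0)\|<\varepsilon\}$ with $\varepsilon>0$. Every neighbourhood is rich, because small nonzero real numbers $t$ are units.

\section{The Internal Model Principle for Networks}

Let $\alpha$ be a set of plant inputs and $\beta$ a set of plant outputs. The pair $(\alpha,\beta)$ is \emph{balanced} if, for each $i$, the two sets contain equally many indices of the $i$th subsystem. The empty pair is balanced. Let $\Bo$ be the fractional ideal generated by the \emph{bordered minors}
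\[
b^{lk}_{\alpha\beta}=\det\begin{bmatrix}C_{\alpha\beta}&\Theta_{\alpha k}\\L_{l\beta}&G_{lk}\end{bmatrix},
\qquad(\alpha,\beta)\text{ balanced},\quad 1\le l\le p,\quad 1\le k\le q .
\]
It depends only on the known matrices and the block sizes.

\begin{theorem}\label{thm:main}
Let $\R$ be an integral domain and assume that $\Stab\ne\emptyset$. For every rich set $\Fam$, in particular for $\Fam=\Stab$,
\begin{equation}\label{eq:errideal}
\sum_{P\in\Fam}\langle T(P)\rangle=\Bo\,\Mi(C)\inv .
\end{equation}
Consequently, $C$ is robustly regulating if and only if
\begin{equation}\label{eq:IMP}
\Bo\subseteq\Mi(C),
\end{equation}
and this holds as soon as $C$ regulates all plants of one rich set.
\end{theorem}

The ideal $\Mi(C)$ records the instability contained in the controller, and $\Bo$ records the instability demanded of it. When \eqref{eq:IMP} fails, \eqref{eq:errideal} tells which unstable terms reach the error. Over a normed algebra, arbitrarily small perturbations already generate all of them.

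\begin{exa}
For a SISO plant in the loop \eqref{eq:errfb}, the nonzero bordered minors are, up to sign, the nonzero entries of $\Theta_r$ and $\Theta_d$. So \eqref{eq:IMP} reads $\langle\Theta_r\rangle+\langle\Theta_d\rangle\subseteq\langle1,C\rangle$. For $\Theta_d=0$ this is the condition of \cite{LQ}.
\end{exa}

The proof has two steps. Lemma \ref{lem:lin} shows that the error is a linear function of a vector of minors of the plant. Lemma \ref{lem:span} computes the module spanned by these vectors.

Let $\omega(P)\in\bigwedge^m\F^{n+m}$ be the exterior product of the columns of $V(P)$. The standard basis vectors $\e_\sigma$ of this space are indexed by the sets $\sigma$ of $m$ ports. Such a set consists of some outputs $\beta$ and of the inputs outside some set $\alpha$, where $|\alpha|=|\beta|$. The $\sigma$-coordinate of $\omega(P)$ is
\begin{equation}\label{eq:coord}
\pm\det P_{\beta\alpha}/\chi(P),
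\end{equation}
with a sign depending only on $\sigma$. We call $\sigma$ balanced if $(\alpha,\beta)$ is balanced, that is, if $|\sigma\cap\Omega_i|=m_i$ for all $i$. Since $P$ is block diagonal, only the balanced coordinates can be nonzero.

\begin{lemma}\label{lem:lin}
For every plant $P$ with $\chi(P)\neq0$,
\begin{equation}\label{eq:lin}
\chi(P)T(P)_{lk}=\sum_{(\alpha,\beta)\ \mathrm{balanced}}(-1)^{|\alpha|}\,b^{lk}_{\alpha\beta}\det P_{\beta\alpha}.
\end{equation}
Thus $T(P)_{lk}=\eta_{lk}(\omega(P))$, where $\eta_{lk}$ is an $\F$-linear functional that is independent of $P$ and satisfies $\eta_{lk}(\e_\sigma)=\pm b^{lk}_{\alpha\beta}$ for balanced $\sigma$.
\end{lemma}
\begin{proof}
Let $K$ be $C$ bordered by the $k$th column of $\Theta$, the $l$th row of $L$ and the entry $G_{lk}$. Let $X=\diag(P,\tau)$, where $\tau$ is an indeterminate. Taking a Schur complement gives
\[
\det(I-KX)=\chi(P)\bigl(1-\tau T(P)_{lk}\bigr).
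\]
Comparing the coefficient of $\tau$ with that in \eqref{eq:CB} gives \eqref{eq:lin}. The last claim follows from \eqref{eq:coord}.
\end{proof}

\begin{lemma}\label{lem:span}
If $\Fam$ is rich, then the $\R$-module $W$ generated by the vectors $\omega(P)$, $P\in\Fam$, is
\[
W=\bigoplus_{\sigma\ \mathrm{balanced}}\Mi(C)\inv\e_\sigma .
\]
\end{lemma}
\begin{proof}
For a square matrix $Y$ of size $n+m$, define the linear operator
\[
\partial_Y(v_1\wedge\dots\wedge v_m)=\sum_{i=1}^m v_1\wedge\dots\wedge Yv_i\wedge\dots\wedge v_m .
\]
It depends linearly on $Y$. We first show that $\partial_UW\subseteq W$ whenever $U=\e_a\e_b^T$ and $a,b$ belong to the same subsystem.

Let $P\in\Fam$ and $\omega=\omega(P)$. The matrix $(I-\Pi)U$ has rank at most one, so \eqref{eq:move} gives
\[
\omega(P_t)=\omega+t\,\partial_{(I-\Pi)U}\,\omega .
\]
The matrix $\Pi U$ has its range in $\Gamma$, and the columns of $V$ form a basis of $\Gamma$. Therefore $\partial_{\Pi U}\,\omega=\operatorname{tr}(\Pi U)\,\omega=\Pi_{ba}\,\omega$. Together these give
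\[
t\,\partial_U\omega=\omega(P_t)-\omega+t\,\Pi_{ba}\,\omega .
\]
The right-hand side is in $W$ when $P_t\in\Fam$. Such elements $t$ generate the unit ideal, so $\partial_U\omega\in W$.

For $U=\e_a\e_a^T$, the operator $\partial_U$ fixes $\e_\sigma$ if $a\in\sigma$ and annihilates it otherwise. The product of these operators over $a\in\sigma$ is the coordinate projection onto $\F\e_\sigma$. Hence $W=\bigoplus_\sigma I_\sigma\e_\sigma$ for some $\R$-modules $I_\sigma\subseteq\F$, with $\sigma$ running over the balanced sets.

If $b\in\sigma$ and $a\notin\sigma$, then $\partial_U$ with $U=\e_a\e_b^T$ sends $\e_\sigma$ to $\pm\e_{\sigma'}$, where $\sigma'$ is $\sigma$ with $b$ replaced by $a$. Any two balanced sets are connected by such exchanges within subsystems. So all the $I_\sigma$ coincide, and their common value is generated by all coordinates of the vectors $\omega(P)$. By \eqref{eq:coord} and Lemma \ref{lem:inv}, the coordinates of each $\omega(P)$ generate $\Mi(C)\inv$.
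\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:lin}, the left-hand side of \eqref{eq:errideal} is $\sum_{l,k}\eta_{lk}(W)$. By Lemma \ref{lem:span}, this is $\Bo\,\Mi(C)\inv$. Since $\Mi(C)$ is invertible, this ideal lies in $\R$ if and only if \eqref{eq:IMP} holds. It is the same for all rich sets, which proves the last claim.
\end{proof}

Networks of identical agents, and parameters that occur in several places, lead to repeated blocks. Divide the subsystems into classes, and require the blocks in each class to be equal. Let $\Stab^=$ be the set of plants in $\Stab$ that obey this requirement. Let $X$ be the matrix of this form whose free entries are indeterminates. By \eqref{eq:lin}, the entries of $\varphi(X)=\chi(X)T(X)$ are polynomials over $\F$. Let $\Bo^=$ be the fractional ideal generated by their coefficients. If every class has one member, then $\Bo^==\Bo$, because distinct balanced minors of $X$ then share no monomial and have coefficients $\pm1$.

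\begin{theorem}\label{thm:rep}
Let the integral domain $\R$ be a normed algebra over $\mathbb R$ in which all elements sufficiently close to $1$ are units, and let $P\in\Stab^=$. Let $\Fam$ be $\Stab^=$ or its intersection with a neighbourhood of $P$. Then
\[
\sum_{P'\in\Fam}\langle T(P')\rangle=\Bo^=\,\Mi(C)\inv .
\]
In particular, $C$ regulates all plants of $\Stab^=$ if and only if $\Bo^=\subseteq\Mi(C)$.
\end{theorem}
\begin{proof}
Denote the sum by $\Er$. The minors of $X$ are polynomials over $\mathbb Q$. Choose among them a basis of their $\mathbb Q$-span. By \eqref{eq:lin}, each $\varphi_{lk}$ is an $\F$-linear combination of this basis. By linear independence, the coefficients of that combination are $\mathbb Q$-linear combinations of the coefficients of $\varphi_{lk}$, so they lie in $\Bo^=$. Hence for $P'\in\Stab^=$ we have
\[
\langle T(P')\rangle\subseteq\Bo^=\chi(P')\inv\Mi(P')=\Bo^=\,\Mi(C)\inv .
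\]

For the reverse inclusion, let $g$ be a real matrix that acts on the ports $\Omega_i$ by a block $g_i$, with equal blocks within each class. Let $V,\Pi,\omega$ belong to $P$. If $g$ is close to $I$, then
\[
\upsilon=\det(\Psi gV)=\det\bigl(I+\Pi(g-I)\bigr)
\]
is a unit. The lower block of $gV$ is then also nonsingular, since its determinant is a polynomial in the real entries of $g$ that is nonzero at $g=I$. So $g\Gamma$ is the graph of a plant $P_g$ with equal blocks within each class, and
\[
V(P_g)=gV(\Psi gV)\inv,\qquad \Pi(P_g)=g\bigl(I+\Pi(g-I)\bigr)\inv\Pi .
\]
The last matrix is stable and tends to $\Pi$ as $g\to I$. Thus, for $g$ close to $I$, we have $P_g\in\Fam$ and
\begin{equation}\label{eq:poly}
\eta_{lk}\bigl((\textstyle\bigwedge^m g)\,\omega\bigr)=\upsilon\,T(P_g)_{lk}\in\Er .
\end{equation}
The left-hand side is a polynomial in the free entries of $g$, and $\Er$ is a real subspace of $\F$. A real polynomial that vanishes on an open set is zero. Applying this to the real linear functionals that annihilate $\Er$ shows that the left-hand side of \eqref{eq:poly} lies in $\Er$ for every $g$ of this form, singular or not.

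Take $g_i=\col{X_i}{I}Y_i$, where $X_i$ is real and $Y_i$ selects $m_i$ of the $n_i+m_i$ ports. Make the same choices within each class. Then $\mu_i=\det\bigl(Y_i\col{P_i}{I}\bigr)$ is, up to sign, an arbitrary minor of $P_i$, and the left-hand side of \eqref{eq:poly} equals $\chi(P)\inv\mu_1\cdots\mu_N\,\varphi_{lk}(X)$. As this lies in $\Er$ for all real $X$, we get
\[
\chi(P)\inv\mu_1\cdots\mu_N\,\Bo^=\subseteq\Er .
\]

By Lemma \ref{lem:inv}, it remains to show that the products $\mu_1\cdots\mu_N$ generate $\Mi(P)=\prod_i\Mi(P_i)$. Each $\Mi(P_i)$ is invertible, being a factor of an invertible ideal. An invertible ideal $J=\langle f_1,\dots,f_r\rangle$ satisfies $J^\nu=\langle f_1^\nu,\dots,f_r^\nu\rangle$, as one sees by cancelling in
\[
J^{r(\nu-1)+1}=\langle f_1^\nu,\dots,f_r^\nu\rangle J^{(r-1)(\nu-1)}.
\]
Apply this to each class, with $\nu$ equal to its size.
\end{proof}

\begin{exa}
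Theorem \ref{thm:rep} applies to $H^\infty$, to the algebra $\ell^1$ of causal summable sequences and to the ring $RH^\infty$ of proper stable rational functions. Unlike Theorem \ref{thm:main}, it does not hold over all integral domains. Let $\R=\mathbb R[\xi]$, $C=\left[\begin{smallmatrix}0&\xi\\1&0\end{smallmatrix}\right]$ and $P=\delta I$, where $\delta=f/h$ with $f$ and $h$ coprime. If $P\in\Stab^=$, then $h^2-\xi f^2$ is a unit by Lemma \ref{lem:inv}, and comparing degrees gives $f=0$. Take $G=0$, $L=\e_1^T$ and $\Theta=\xi\inv\e_1$. The only plant in $\Stab^=$ is regulated, although $\varphi=\delta/\xi$ and $\Mi(C)=\R$.
\end{exa}

\section{Local Internal Models}

Condition \eqref{eq:IMP} treats the network as a whole. We now ask which signals each subsystem has to be protected against. For $P\in\Stab$ put
\[
\Phi=V\Theta,\qquad E=\begin{bmatrix}L&0\end{bmatrix}(I-\Pi).
\]
The matrix $\Phi$ maps $w$ to the port signals $(y,u)$, and $T=G+[L\;\;0]\Phi$. The matrix $E$ describes how the regulated output responds to a signal injected at the ports. For fractional ideals $J_1,\dots,J_N$, possibly zero, let
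\[
\Lambda_J=\{x\in\F^{n+m}\mid x_a\in J_i\text{ for all $i$ and all }a\in\Omega_i\}.
\]

\begin{defin}
The tuple $J=(J_1,\dots,J_N)$ is a \emph{local internal model} at $P\in\Stab$ if $T(P)$ is stable and
\begin{equation}\label{eq:local}
\Phi\R^q\subseteq\Lambda_J,\qquad\Pi\Lambda_J\subseteq\Lambda_J,\qquad E\Lambda_J\subseteq\R^p .
\end{equation}
The ring $\R$ is \emph{quadratically closed} if every root in $\F$ of a monic quadratic polynomial over $\R$ belongs to $\R$.
\end{defin}

Thus $J_i$ contains the signals that reach the $i$th subsystem from outside or from the other subsystems, and such signals are blocked from the error. Only the nominal loop enters \eqref{eq:local}.

\begin{theorem}\label{thm:local}
Let $\R$ be an integral domain and $P\in\Stab$.
\begin{enumerate}[1.]
\item If there is a local internal model at $P$, then $C$ is robustly regulating.
\item The converse holds if $N=1$ or if $\R$ is quadratically closed.
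\item If $\R$ is not quadratically closed, then the converse fails for some network of two SISO subsystems.
\end{enumerate}
\end{theorem}

We first restate \eqref{eq:local} in terms of paths through the network. Put
\[
M=M(P)=\begin{bmatrix}-\Pi&\Phi\\E&T\end{bmatrix}.
\]
Its rows are indexed by the ports and the components of $z$, and its columns by the ports and the components of $w$. A \emph{chain of length $k\ge0$} is a product
\[
M_{b_0a_1}M_{b_1a_2}\cdots M_{b_ka_{k+1}},
\]
where $b_0$ is a component of $z$, $a_{k+1}$ is a component of $w$, and $a_l,b_l\in\Omega_{i_l}$ for $1\le l\le k$, with $i_1,\dots,i_k$ distinct. The chains of length $0$ are the entries of $T$.

\begin{lemma}\label{lem:chain}
There is a local internal model at $P$ if and only if all chains of $M(P)$ are stable.
\end{lemma}
\begin{proof}
If \eqref{eq:local} holds, apply its three inclusions to a chain from right to left. This proves necessity.

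Conversely, let $J_i$ be generated by the tails $M_{b_1a_2}\cdots M_{b_ka_{k+1}}$ of the chains with $k\ge1$ and $i_1=i$. The first inclusion in \eqref{eq:local} comes from $k=1$, and the third from the stability of the chains. For the second, multiply such a tail by $\Pi_{ba}$, where $a\in\Omega_i$ and $b\in\Omega_j$. If $j$ is not among $i_1,\dots,i_k$, the product is, up to sign, a generator of $J_j$. If $j=i_l$, it is the generator $M_{b_la_{l+1}}\cdots M_{b_ka_{k+1}}$ of $J_j$ times entries of the stable matrix $\pm\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Under the perturbation \eqref{eq:move}, the matrices $\Phi$, $E$ and $T$ become
\begin{equation}\label{eq:move2}
\Phi+t(I-\Pi)U\Phi,\qquad E-tEU\Pi,\qquad T+tEU\Phi .
\end{equation}

\emph{Item 1.} Let $J$ be a local internal model at $P$. Since $U\Lambda_J\subseteq\Lambda_J$, formulas \eqref{eq:move} and \eqref{eq:move2} show that $J$ is also a local internal model at $P_t$. So the plants at which $J$ is a local internal model form a rich set. They are all regulated, and Theorem \ref{thm:main} applies.

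\emph{Item 2.} Let $C$ be robustly regulating. We prove by induction on $k$ that the chains of length at most $k$ are stable for \emph{every} plant in $\Stab$. For $k=0$ this is the assumption. Suppose that it holds for $k$. Fix $P\in\Stab$ and a chain of length $k+1$, written as
\begin{equation}\label{eq:target}
M_{b_0a}M_{ba_1}M_{b_1a_2}\cdots M_{b_ka_{k+1}},
\end{equation}
with $a,b\in\Omega_j$, $a_l,b_l\in\Omega_{i_l}$ and $j,i_1,\dots,i_k$ distinct. For $0\le l\le k$ and $0\le\lambda\le\mu\le k$ define
\[
f_l=M_{b_la_{l+1}},\qquad g_l=M_{b_la},\qquad h_l=M_{ba_{l+1}},
\]
\[
v_{\lambda\mu}=f_0\cdots f_{\lambda-1}\,g_\lambda h_\mu\,f_{\mu+1}\cdots f_k .
\]
Then \eqref{eq:target} is $v_{00}$. The product $f_0\cdots f_k$ is a chain of length $k$, and $v_{\lambda\mu}$ is a chain of length $k+1-(\mu-\lambda)$. So $f_0\cdots f_k$ and the $v_{\lambda\mu}$ with $\lambda<\mu$ are stable. The elements $g_l$ with $l>0$, $h_l$ with $l<k$ and $f_l$ with $0<l<k$ are entries of $-\Pi$, so they are stable too.

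Perturb $P$ with $U=\e_a\e_b^T$. By \eqref{eq:move} and \eqref{eq:move2},
\[
M(P_t)_{rr'}=M_{rr'}+tM_{ra}M_{br'}\qquad\text{for }r,r'\notin\Omega_j .
\]
The induction hypothesis at $P_t$ therefore gives
\[
\prod_{l=0}^k(f_l+tg_lh_l)\in\R .
\]
Expand this product. The term without $t$ is stable. Consider a term that uses $tg_lh_l$ for at least two indices, the first being $\lambda$ and the last $\mu$. It equals $v_{\lambda\mu}$ times stable factors, so it is stable. What remains is $tc$, where $c=\sum_{l=0}^kv_{ll}$. Thus $tc\in\R$ for all $t$ but at most one, and so $c\in\R$.

If $k=0$, then $v_{00}=c$ and the step is complete. This is the only step needed when $N=1$. If $k\ge1$, then for $1\le\mu\le k$,
\[
v_{00}v_{\mu\mu}=v_{0\mu}\cdot(f_0\cdots f_k)\cdot(h_0f_1\cdots f_{\mu-1}g_\mu)\in\R .
\]
Hence
\[
v_{00}^2-c\,v_{00}+\sum_{\mu=1}^kv_{00}v_{\mu\mu}=0
\]
is a monic quadratic equation for $v_{00}$ over $\R$, and $v_{00}\in\R$ because $\R$ is quadratically closed. This completes the induction, and Lemma \ref{lem:chain} gives the claim.

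\emph{Item 3.} There are $x\in\F\setminus\R$ and $x'\in\F$ with $x+x'\in\R$ and $xx'\in\R$. Choose a nonzero $\rho\in\R$ with $\rho x'\in\R$. Let $P=\diag(0,0)$, $G=0$ and
\[
C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad L=\rho\begin{bmatrix}1&x'\end{bmatrix},\qquad\Theta=\rho\inv\begin{bmatrix}1\\x\end{bmatrix}.
\]
Then $P\in\Stab$ and $\Mi(C)=\R$. The bordered minors are $0$, $-1$, $-xx'$ and $x+x'$, so $C$ is robustly regulating by Theorem \ref{thm:main}. On the other hand,
\[
E=\begin{bmatrix}L&0\end{bmatrix},\qquad-\Pi=\begin{bmatrix}0&0\\C&-I\end{bmatrix},\qquad\Phi=\begin{bmatrix}0\\\Theta\end{bmatrix},
\]
so $L_1C_{12}\Theta_2=x$ is an unstable chain.
\end{proof}

\begin{exa}
Integrally closed domains are quadratically closed. They include the principal ideal domain $RH^\infty$ and all unique factorization domains. The ring $H^\infty$ is quadratically closed as well, because a meromorphic solution of $x^2+ax+b=0$ with $a,b\in H^\infty$ is bounded.

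The ring $\ell^1$ of power series with summable coefficients, which corresponds to BIBO stability in discrete time, is not. For $x>0$, the Taylor coefficients of
\[
f_{\gamma,x}(\zeta)=(1-\zeta)^\gamma\exp\bigl(-x\zeta/(1-\zeta)\bigr)
\]
are the Laguerre values $L_k^{(-\gamma-1)}(x)$. By Fej\'er's formula \cite[Theorem 8.22.1]{Sze}, they equal
\[
c\,k^{-\gamma/2-3/4}\cos\bigl(2\sqrt{kx}+c'\bigr)+O\bigl(k^{-\gamma/2-5/4}\bigr),
\]
where $c>0$ and $c'\in\mathbb R$ depend only on $\gamma$ and $x$. So $f=f_{2/5,1}$ is not in $\ell^1$, whereas $f^2=f_{4/5,2}$ and $f^3=f_{6/5,3}$ are. Thus $f=f^3/f^2\in\F$ is an unstable root of a monic quadratic. Over $\ell^1$, robust regulation is characterized by \eqref{eq:IMP} but not by local internal models.
\end{exa}

We now return to error feedback, beginning with a single subsystem.

\begin{corollary}\label{cor:one}
Let $\R$ be an integral domain, $N=1$ and $P\in\Stab$. Consider \eqref{eq:errfb} with arbitrary $\Theta_r$ and $\Theta_d$. Then $C$ is robustly regulating if and only if $SP\Theta_d$ is stable and \eqref{eq:laak} holds for every entry $\theta$ of $\Theta_r$ and of $(I-CP)\inv\Theta_d$. Moreover, \eqref{eq:laak} is equivalent to
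\begin{equation}\label{eq:laakminor}
\theta\,\Mi_{n-1}(C)\subseteq\Mi(C).
\end{equation}
If $\Theta_d=Q\Theta_r$ with $Q$ stable, the conditions on $\Theta_d$ are redundant, and we recover \cite[Theorem 3.1]{L17}.
\end{corollary}
\begin{proof}
Here
\[
E=\begin{bmatrix}S&-SP\end{bmatrix},\qquad
\Phi=\begin{bmatrix}S\Theta_r-\Theta_r&SP\Theta_d\\CS\Theta_r&(I-CP)\inv\Theta_d\end{bmatrix}.
\]
As in \cite{L17,L22}, condition \eqref{eq:laak} holds if and only if $\theta E$ is stable. Indeed, $E$ and $CE$ are stable, which gives one direction, and $\theta I=\theta S-\theta SP\,C$ gives the other.

By Theorem \ref{thm:local} and Lemma \ref{lem:chain}, robust regulation means that $T=[S\Theta_r\;\;SP\Theta_d]$ is stable and $\langle E\rangle\langle\Phi\rangle\subseteq\R$. When $T$ is stable,
\[
\R+\langle\Phi\rangle=\R+\langle\Theta_r\rangle+\langle(I-CP)\inv\Theta_d\rangle .
\]
Also $\langle E\rangle\subseteq\R$, and $\langle E\rangle\langle\Theta_r\rangle\subseteq\R$ implies that $S\Theta_r$ is stable. This proves the first claim. If $\Theta_d=Q\Theta_r$, then $\langle(I-CP)\inv\Theta_d\rangle\subseteq\langle\Theta_r\rangle$ and $\langle SP\Theta_d\rangle\subseteq\langle E\rangle\langle\Theta_r\rangle$, which proves the last claim.

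By the first claim, \eqref{eq:laak} is equivalent to robust regulation for $\Theta_r=\theta I$ and $\Theta_d=0$. For these generators, a nonzero bordered minor requires $k\notin\beta$ and $l\in\beta\cup\{k\}$. It is then $\pm\theta$ times the minor of $C$ with rows $\alpha$ and columns $(\beta\cup\{k\})\setminus\{l\}$. The minors arising in this way are exactly those of order less than $n$. So $\Bo=\theta\,\Mi_{n-1}(C)$, and Theorem \ref{thm:main} gives \eqref{eq:laakminor}.
\end{proof}

It is noted in \cite{L17} that \eqref{eq:laak} may be too strong when there are only disturbances. Theorem \ref{thm:main} shows by how much. For $N=1$, $\Theta_r=0$ and $\Theta_d=\theta I$, the nonzero bordered minors have the form $\pm\theta\det C_{\alpha\setminus\{k\},\beta\setminus\{l\}}$ with $k\in\alpha$ and $l\in\beta$. So the exact condition is \eqref{eq:laakminor} with $n$ replaced by $\min(n,m)$.

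Our last theorem is the network version of the classical rule that the controller must contain one copy of the signal dynamics for each output. Let $\Theta_r^{(i)}$ consist of the rows of $\Theta_r$ that belong to the $i$th subsystem, and split $v\in\F^m$ into blocks $v_i\in\F^{m_i}$. For nonzero $d_1,\dots,d_N\in\R$ put
\[
\mathcal K(d)=\{v\in C\R^n+\R^m\mid d_iv_i\text{ is stable for all }i\}\big/\R^m .
\]
This module consists of the unstable inputs that the controller can produce from a stable error and whose part in subsystem $i$ has a denominator dividing $d_i$.

\begin{theorem}\label{thm:copies}
Let $\R$ be a principal ideal domain and $\Stab\neq\emptyset$. Consider \eqref{eq:errfb} without disturbances. Then $C$ is robustly regulating if and only if there are nonzero $d_1,\dots,d_N\in\R$ such that every $d_i\Theta_r^{(i)}$ is stable and
\begin{equation}\label{eq:copies}
\mathcal K(d)\cong\bigoplus_{i=1}^N(\R/d_i\R)^{n_i}.
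\end{equation}
The $d_i$ can be chosen among the divisors of the least common denominator of the entries of $\Theta_r$.
\end{theorem}
\begin{proof}
Fix $P\in\Stab$. Here $E$ is the upper block row of $I-\Pi$, and
\[
\Phi=-\Pi\col{\Theta_r}{0},\qquad T=E\col{\Theta_r}{0}.
\]
The upper block of $\Phi$ is $T-\Theta_r$. For fractional ideals $J_i\supseteq\R$, let $\Lambda'_J$ be the set of vectors in $\Lambda_J$ whose first $n$ entries are stable. We claim that a local internal model exists if and only if there is a tuple $J$ with
\begin{equation}\label{eq:J}
J_i\supseteq\R+\langle\Theta_r^{(i)}\rangle\ \text{ for all }i,\qquad(I-\Pi)\Lambda_J\subseteq\Lambda'_J .
\end{equation}
The formulas for $E$, $\Phi$ and $T$ show that such a tuple is a local internal model. Conversely, since $\Pi$ and $E$ are stable, we may add $\R$ to each ideal of a local internal model. Then the upper block of $\Phi$ shows that $\langle\Theta_r^{(i)}\rangle\subseteq J_i$, and \eqref{eq:local} gives the second condition in \eqref{eq:J}.

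Because $\Pi$ is stable, \eqref{eq:J} remains true when each $J_i$ is intersected with $\R+\langle\Theta_r\rangle$. A fractional ideal containing $\R$ has the form $J_i=d_i\inv\R$. By Theorem \ref{thm:local}, it now suffices to show that the second condition in \eqref{eq:J} is equivalent to \eqref{eq:copies}.

Write $\Lambda=\Lambda_J$, $\Lambda'=\Lambda'_J$, $\Lambda_0=\R^{n+m}$ and $\Delta=\ker\Pi=\{(x,Cx)\mid x\in\F^n\}$. Let $\Pi_0$ be obtained from $\Pi$ by keeping only the blocks $\Omega_i\times\Omega_i$. Since $\Gamma=\bigoplus\Gamma_i$, the matrix $\Pi_0$ is also a stable projection onto $\Gamma$. Hence
\[
(I-\Pi_0)(I-\Pi)=I-\Pi_0,\qquad(I-\Pi)(I-\Pi_0)=I-\Pi ,
\]
and $I-\Pi_0$ maps $\Delta$ bijectively onto $\ker\Pi_0$ with inverse $I-\Pi$. It maps $\Delta\cap\Lambda_0=(I-\Pi)\Lambda_0$ onto $(I-\Pi_0)\Lambda_0$. So it induces an injection
\[
\iota\colon(\Delta\cap\Lambda')/(\Delta\cap\Lambda_0)\longrightarrow(I-\Pi_0)\Lambda/(I-\Pi_0)\Lambda_0 .
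\]
This map is onto exactly when $\Delta\cap\Lambda'=(I-\Pi)\Lambda$, that is, when $(I-\Pi)\Lambda\subseteq\Lambda'$.

The map $(x,Cx)\mapsto Cx$ identifies the domain of $\iota$ with $\mathcal K(d)$. The $i$th block of $I-\Pi_0$ is a stable projection of rank $n_i$, so the image of $\R^{n_i+m_i}$ under it is free of rank $n_i$. The codomain of $\iota$ is therefore isomorphic to the right-hand side of \eqref{eq:copies}. An injection into a module of finite length is onto if and only if the two modules are isomorphic.
\end{proof}

The following example shows that fewer than $n$ copies can suffice. It also shows that a subsystem without a reference signal may still need a copy.

\begin{exa}
Let $\R=RH^\infty$. Take two subsystems, each with two inputs and one output, and a step reference for the first one only:
\[
P_1=\frac{[1\;\;0]}{s+1},\qquad P_2=\frac{[0\;\;1]}{s+1},\qquad\Theta_r=\begin{bmatrix}1/s\\0\end{bmatrix}.
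\]
For $\kappa,\lambda\in\{0,1\}$ let
\[
C=-\frac1sC_0,\qquad C_0=\begin{bmatrix}1&0\\0&0\\\kappa&0\\0&\lambda\end{bmatrix}.
\]
Then
\[
S=\diag\left(\frac{s(s+1)}{s^2+s+1},\frac{s(s+1)}{s^2+s+\lambda}\right).
\]
The matrices $P$, $S$, $CS$ and $S\Theta_r$ are stable, so all four controllers stabilize and regulate the nominal plant.

In Theorem \ref{thm:copies} we may take $d_1=s/(s+1)$ and $d_2\in\{1,d_1\}$. Modulo $\R^4$, the module $C\R^2$ consists of the vectors $v/s$ with $v$ in the range of $C_0$. For $d_2=1$, condition \eqref{eq:copies} asks for a nonzero such $v$ supported on the first subsystem, which exists exactly when $\kappa=0$. For $d_2=d_1$, it asks that $C_0$ have rank two, which means $\lambda=1$.

Hence $C$ is robustly regulating if and only if $\kappa=0$ or $\lambda=1$. The controller with $\kappa=\lambda=0$ succeeds with one integrator, although it violates \eqref{eq:laak}. When $\kappa=1$, that integrator also drives the second subsystem. This has no effect on the nominal output, but robustness then requires a second integrator.
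\end{exa}

\section{Concluding Remarks}

The internal model principle of \cite{L17} has been extended from one uncertain plant under error feedback to networks of independently uncertain subsystems with arbitrary generators and regulated outputs. The condition $\Bo\subseteq\Mi(C)$ is exact over every integral domain, and the description by local internal models is exact for all networks precisely over the quadratically closed ones. For identical subsystems only the first description was obtained, and only over normed algebras whose elements near $1$ are units. All the results characterize a given controller. Natural next steps are to decide when such a controller exists for a prescribed interconnection, and to find the smallest internal model it can have.

\begin{thebibliography}{99}

\bibitem{BR} A. Borodin and E. Rains, Eynard--Mehta theorem, Schur process, and their Pfaffian analogs, \emph{J. Stat. Phys.} 121 (2005), 291--317.

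\bibitem{Dav} E. J. Davison, The robust control of a servomechanism problem for linear time-invariant multivariable systems, \emph{IEEE Trans. Automat. Control} 21 (1976), 25--34.

\bibitem{FW} B. A. Francis and W. M. Wonham, The internal model principle for linear multivariable regulators, \emph{Appl. Math. Optim.} 2 (1975), 170--194.

\bibitem{GCFB} G. Giordano, C. Cuba Samaniego, E. Franco and F. Blanchini, Computing the structural influence matrix for biological systems, \emph{J. Math. Biol.} 72 (2016), 1927--1958.

\bibitem{GLT} O. M. Grasselli, S. Longhi and A. Tornamb\`e, Robust tracking and performance for multivariable systems under physical parameter uncertainties, \emph{Automatica} 29 (1993), 169--179.

\bibitem{L17} P. Laakkonen, Robust regulation of MIMO systems: A reformulation of the internal model principle, arXiv:1704.00193, 2017.

\bibitem{L22} P. Laakkonen, A fractional representation approach to the robust regulation problem for multi-input multi-output systems, \emph{Int. J. Robust Nonlinear Control} (2022), doi:10.1002/rnc.6246; arXiv:2005.11125.

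\bibitem{LP} P. Laakkonen and L. Paunonen, Reduced order internal models in the frequency domain, arXiv:1610.05517.

\bibitem{LQ} P. Laakkonen and A. Quadrat, A fractional representation approach to the robust regulation problem for SISO systems, arXiv:1703.01803.

\bibitem{LS} S. Lin and B. Sturmfels, Polynomial relations among principal minors of a $4\times4$-matrix, arXiv:0812.0601.

\bibitem{MA} K. Mori and K. Abe, Feedback stabilization over commutative rings: Further study of the coordinate-free approach, \emph{SIAM J. Control Optim.} 39 (2001), 1952--1973.

\bibitem{PP} L. Paunonen and S. Pohjolainen, Reduced order internal models in robust output regulation, \emph{IEEE Trans. Automat. Control} 58 (2013), 2307--2318.

\bibitem{Qua} A. Quadrat, On a generalization of the Youla--Ku\v{c}era parametrization. Part II: The lattice approach to MIMO systems, \emph{Math. Control Signals Systems} 18 (2006), 199--235.

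\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Vid} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}, MIT Press, 1985.

\end{thebibliography}

\end{document}
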